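# LEARNING BY COUNTING MISTAKES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Mycielski's learning theorem for the nearest neighbor rule by a single count of the mistakes in a finite sample, and we show that the same device gives convergence in measure almost surely.

## 1 Theorems and earlier work

Let $x_0,x_1,\dots$ be drawn independently from a Radon probability measure $\lambda$ on $\mathbb R^d$, and let $P=\lambda^\omega$. A learner who has seen the values of $f:\mathbb R^d\to\mathbb R$ at $x_0,\dots,x_{n-1}$ guesses its value at $x$ to be $f_n(x)=f(x_k)$, where $k<n$ is the largest index minimizing $\|x-x_k\|$. The main theorem of J. Mycielski's paper [13] is the following.

**Theorem 1.** *For every $\lambda$-measurable $f$ and every $\varepsilon>0$,*
$$\lim_{n\to\infty}P(|f_n(x_n)-f(x_n)|<\varepsilon)=1.$$

The proof is in Section 2. Apart from compactness and a comparison of volumes, it needs only Lusin's theorem: *for every $\eta>0$ there is a compact set $K$ with $\lambda(\mathbb R^d-K)<\eta$ such that $f$ restricted to $K$ is continuous.*

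Two methods of proof are known. The first, used in [13] and earlier by L. Devroye [4], rests on the Lebesgue–Besicovitch Density Theorem, and so on the covering theorem behind it. The second, due to C. J. Stone [15], is more elementary. (See [7, Problem 6.3], the recent paper [8], and especially B. Collins, S. Kumari and V. G. Pestov [2, Section 3], whose version is the closest to our argument.) It has four steps:

1° The nearest neighbor of a random point converges to that point (the lemma of T. M. Cover and P. E. Hart [3]).

2° Hence the theorem holds for continuous functions.

3° By a covering with cones and an exchange of coordinates, the nearest neighbor is unlikely to fall in a given set of small measure.

4° One approximates $f$ by a continuous function and estimates the three resulting errors.

We replace these steps by one inequality, (2) below, which holds for every finite sequence of points. The idea is to put a finite net of $K$ and the sample points lying outside $K$ into a single set $Z$. Every mistake, whatever its cause, can then be charged to a point of $Z$, and no point is charged more than $3^d$ times. We need no convergence of neighbors, no estimate of their distribution, no approximating function and no discussion of ties. Probability enters only when we take the expectation of (2).

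What is offered as new is this reduction to one count. The tools are old. Lusin's theorem is used in [2]. Proposition 1 is a form of the bounded overlap of nearest neighbor balls (see [12]), which is also the geometric fact behind Stone's cones. Some such fact is needed, since Theorem 1 fails in every complete separable metric space that is not $\sigma$-finite dimensional in the sense of Nagata [14]. Averaging over the omitted point is the usual leave-one-out argument (see e.g. [9]), and finite coverings were applied to nearest neighbor distances by S. R. Kulkarni and S. E. Posner [10].

The same set $Z$ yields a stronger statement, which was conjectured in [13] and contains D. H. Fremlin's Problem GO [5].

**Theorem 2.** *For every $\lambda$-measurable $f$, with probability one, $f_n\to f$ in measure $\lambda$.*

This supplement is proved in Section 3 and is not used for Theorem 1. Fremlin [5] settled the case $d=1$ and the case of Lebesgue measure on a cube, and J. J. Bass [1] treated certain self-similar measures. Related almost sure results for classification, under assumptions on the distribution, go back to T. J. Wagner [16] and J. Fritz [6].

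Both proofs work for any norm on $\mathbb R^d$ and any measurable way of breaking ties.

## 2 Proof of Theorem 1

We write $|S|$ for the number of elements of $S$ and $\rho(x,S)$ for the distance from $x$ to $S$, with $\rho(x,\emptyset)=\infty$.

**Proposition 1.** *Let $A$ and $Z\ne\emptyset$ be finite subsets of $\mathbb R^d$. If $\rho(x,Z)\le\|x-y\|$ for all distinct $x,y\in A$, then $|A|\le 3^d|Z|$.*

PROOF. Assign each point of $A$ to a nearest point of $Z$. We show that at most $3^d$ points are assigned to a given $z$, which we may take to be $0$. Put $u(x)=x/\|x\|$ for $x\neq0$, and $u(0)=0$. Let distinct points $x,y$ be assigned to $0$, with $a=\|x\|\ge b=\|y\|$. Then $\|u(x)-u(y)\|\ge1$. This is clear if $b=0$, and otherwise it follows from
$$a\le\|x-y\|=\|(a-b)u(x)+b(u(x)-u(y))\|\le a-b+b\|u(x)-u(y)\|.$$
So the open balls of radius $1/2$ around these points $u(x)$ are disjoint. They lie in a ball of radius $3/2$, so by volume there are at most $3^d$ of them. □

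PROOF OF THEOREM 1. Fix $0<\eta<1$ and take $K$ from Lusin's theorem. By uniform continuity there is a $\delta>0$ such that points of $K$ whose values differ by at least $\varepsilon$ are at least $\delta$ apart. Choose a finite set $F$ with $\rho(x,F)\le\delta$ for all $x\in K$. Then
$$\rho(x,F)\le\|x-y\|\quad\text{whenever } x,y\in K \text{ and } |f(x)-f(y)|\ge\varepsilon. \tag{1}$$

Given any points $x_0,\dots,x_n$, call an index $i$ a *mistake* if $|f(x_i)-f(x_j)|\ge\varepsilon$ for some $j$ that minimizes $\|x_i-x_j\|$ among all indices other than $i$. Put
$$A=\{x_i: i\text{ is a mistake}\},\qquad Z=F\cup(\{x_0,\dots,x_n\}-K).$$

Let $i$ be a mistake, with $j$ as above. Then $x_j\ne x_i$, so by minimality the point $x_i$ occurs only once in the sequence. Thus $|A|$ is the number of mistakes. Moreover,
$$\rho(x_i,Z)\le\|x_i-x_j\|\le\|x_i-x_k\|\quad\text{for all }k\ne i.$$
The first inequality follows from (1) if both $x_i$ and $x_j$ lie in $K$. Otherwise it holds because one of them belongs to $Z$. Hence Proposition 1 gives
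$$\text{number of mistakes}\ \le\ 3^d\bigl(|F|+|\{i\le n:x_i\notin K\}|\bigr). \tag{2}$$

Now let the points be random. By symmetry, each of the $n+1$ indices is a mistake with the same probability $p_n$. Taking expectations in (2) and dividing by $n+1$, we get
$$P(|f_n(x_n)-f(x_n)|\ge\varepsilon)\le p_n\le3^d\left(\frac{|F|}{n+1}+\lambda(\mathbb R^d-K)\right). \tag{3}$$
The right side is less than $3^d\eta$ for large $n$, and $\eta$ was arbitrary. □

**Remark.** Independence was used only for symmetry. So Theorem 1 holds for every exchangeable sequence whose terms have distribution $\lambda$.

## 3 Proof of Theorem 2

We use the sample compression argument of N. Littlestone and M. K. Warmuth [11]: a set that is determined by a small part of the sample, and misses the rest of it, is unlikely to have large measure.

Let $\varepsilon$, $K$ and $F$ be as in (1), and let $E_n=\{x:|f_n(x)-f(x)|\ge\varepsilon\}$. Let $b_n$ be the number of $i<n$ with $x_i\notin K$. For $I\subseteq\{0,\dots,n-1\}$ put
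$$S_I=\{x_i:i\in I\},\qquad Z_I=F\cup(S_I-K),$$
$$W_I=\{x\in\mathbb R^d-S_I:\rho(x,Z_I)\le\rho(x,S_I)\}.$$

**Proposition 2.** *For all $x_0,\dots,x_{n-1}$ there is an $I$ with $|I|\le b_n+3^d(|F|+b_n)$ such that $W_I$ includes $E_n\cap K$ and contains none of $x_0,\dots,x_{n-1}$.*

PROOF. Begin with $I=\{i<n:x_i\notin K\}$ and put $Z=Z_I$. Examine the remaining indices in order of non-decreasing $\rho(x_i,Z)$, adding $i$ to $I$ whenever $x_i$ lies in the current $W_I$. Throughout this process $Z_I=Z$, so $W_I$ can only shrink. Hence the final $W_I$ contains no sample point.

If $i$ is added before $j$, then $x_i\ne x_j$ and
$$\rho(x_i,Z)\le\rho(x_j,Z)\le\|x_i-x_j\|.$$
By Proposition 1 at most $3^d|Z|$ indices are added, which gives the bound on $|I|$.

Finally let $x\in E_n\cap K$, and let $y$ be the nearest sample point used to define $f_n(x)$. Since $y\ne x$, the point $x$ is not in the sample. Either $y\in Z$ or (1) applies, and in both cases $\rho(x,Z)\le\|x-y\|\le\rho(x,S_I)$. Thus $x\in W_I$. □

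PROOF OF THEOREM 2. Fix $\varepsilon>0$ and $0<t<1$. Choose $0<\theta<1$ so small that
$$q=(2/t)^\theta(1-t/2)<1.$$
Choose $0<\eta<t$ with $(3^d+1)\eta<\theta$, and take $K$ and $F$ as in Section 2.

For a fixed $I$, the set $W_I$ depends only on the $x_i$ with $i\in I$. Conditioning on these points, we see that the event
$$\lambda(W_I)>t\quad\text{and}\quad W_I\cap\{x_0,\dots,x_{n-1}\}=\emptyset \tag{4}$$
has probability at most $(1-t)^{n-|I|}$. So the probability that (4) holds for some $I$ with $|I|\le\theta n$ is at most
$$\sum_{k\le\theta n}\binom nk(1-t)^{n-k}\le(2/t)^{\theta n}\sum_{k=0}^n\binom nk(t/2)^k(1-t)^{n-k}=q^n.$$
By the Borel–Cantelli Lemma, almost surely there is no such $I$ once $n$ is large.

By the Strong Law of Large Numbers, $b_n/n\to\lambda(\mathbb R^d-K)<\eta$ almost surely. Hence the set $I$ of Proposition 2 eventually satisfies $|I|\le\theta n$, and therefore $\lambda(W_I)\le t$. So almost surely, for all large $n$,
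$$\lambda(E_n)\le\lambda(\mathbb R^d-K)+\lambda(W_I)<2t.$$
Applying this with $\varepsilon=t=1/m$ for $m=2,3,\dots$ proves the theorem. □
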